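# Sharp rates for projected gradient-tracking in multi-cluster games when only the game mapping is Lipschitz

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constrained multi-cluster games whose game mapping is strongly monotone and Lipschitz, while the local costs are only continuously differentiable and convex in the own action. Zimmermann, Tatarenko, Willert and Adamy state that projected gradient-tracking converges linearly in this setting. We show that it need not converge for any constant step size, and we determine what can be achieved instead. For symmetric weights, the worst-case limiting error under a constant step size $\alpha\le1$ is $\Theta(\alpha)$. The worst-case error after $k$ rounds is $\Theta(1/k)$ for the best nonincreasing step sizes and $e^{-\Theta(\sqrt k)}$ for the best nonnegative ones. The last barrier extends to all methods that combine gradients, projections and gossip with coefficients fixed in advance, if the error is measured at outputs, query points and projected points. On six agents, their best guarantee is $e^{-A\sqrt k}$ with $A=\Theta(\kappa^{-1/2}(1-\sigma)^{1/4})$, for condition number $\kappa\ge4$ and mixing factor $\sigma\ge1/2$. With a single cluster, or a single agent per cluster, the same assumptions give linear convergence.

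## I. Introduction

Cooperation and competition often occur in the same multi-agent system. In power management, for instance, the devices of a microgrid pursue a common goal, while different microgrids compete for power from the main grid [1]. Multi-cluster games model this by splitting the cost of each player among a cluster of agents. The equilibrium does not depend on the splitting. A distributed algorithm, however, sees only the individual pieces, and it evaluates them at estimates that differ from agent to agent.

Linear rates are known for cooperative problems through gradient-tracking [2] and for ordinary games through gradient play with consensus [3]. The two techniques are combined for unconstrained multi-cluster games in [4], [5]. The work [1] adds projections and keeps a single step size. The later methods [6], [7] handle constraints over directed graphs with an additional averaging step. A notable feature of [1] is that its linear rate is stated with a Lipschitz assumption on the game mapping alone. This would mean that every convex, continuously differentiable splitting is admissible. We ask which rates are possible in that generality.

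The closest existing limits do not answer this question. The impossibility results in [6] exclude certain one-step estimates, but not convergence. The exact rates in [8] concern cooperative problems. For decentralized variational inequalities with Lipschitz local operators, $\Theta(\kappa\sqrt\chi\ln(1/\epsilon))$ rounds are necessary and sufficient for linear-span methods, where $\chi$ is the condition number of the network [9], [10]. Methods with repeated consensus steps have guarantees of order $\ln^2(1/\epsilon)$ [9], [11], and [10] removes the second logarithm. For optimization with differing local and global constants, see [12], [13].

Our contributions are the following.

1. We show that the assumptions of [1] force the local gradients to be Hölder continuous of order $1/2$, and of no higher order in general. We construct a game with six agents, whose mapping is the identity, in which the algorithm of [1] fails for every constant step size. Hence, Theorem 1 of [1] needs an additional assumption.
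2. For symmetric weights, we prove matching worst-case bounds of order $\alpha$, $1/k$ and $e^{-\Theta(\sqrt k)}$ for constant, nonincreasing and arbitrary nonnegative step sizes. The lower bounds hold at every iteration, even if the common step size is chosen with full knowledge of the game.
3. We prove that the second logarithm cannot be removed by any oblivious method, in the sense of Definition 1, and we obtain the sharp dependence on $\kappa$ and $\sigma$. Compared with [9], [10], the methods are more restricted and the local costs less so. The bound allows unlimited memory and any number of gradient evaluations. It holds on a complete graph with six nodes, so it does not come from the time that information needs to cross the network.

The lower bound in 3 uses chain functions [14] and the polynomial description of oblivious methods [15]. Its new step is to control the consensus dynamics in one game by the disagreement dynamics in another. The root-exponential upper bounds use the known idea of lengthening the consensus phases [9], [11].

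Sections II to IV contain the notation, the problem and the algorithms. Section V gives the upper bounds and Section VI the lower bounds. Section VII concludes, and the longer proofs are in the Appendix.

## II. Notations

Bold letters denote vectors stacked over agents. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathbf 1$ for the all-ones vector, $\otimes$ for the Kronecker product and $\mathrm{proj}$ for the Euclidean projection. The letters $c,C>0$ and $\rho\in(0,1)$ denote constants that may change between occurrences. They depend only on the parameters listed in Section III-B and on $\nu$ and $B$ in (1).

## III. Problem Formulation

### A. Game-theoretic problem

A set $\mathcal I$ of $N$ agents is partitioned into clusters $\mathcal I_1,\dots,\mathcal I_H$ of sizes $N_h\ge1$. Cluster $h$ chooses the block $x^h\in\Omega^h$ of the joint action $x\in\mathbb R^n$ so as to minimize
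$$F^h(x)=\frac1{N_h}\sum_{i\in\mathcal I_h}f_i(x).$$
The local gradient of agent $i\in\mathcal I_h$ is $g_i=\nabla_{x^h}f_i$. The game mapping $M$ has the blocks $M^h=\nabla_{x^h}F^h$, and $\Omega=\prod_h\Omega^h$. The next three assumptions are those of [1].

**Assumption 1.** The sets $\Omega^h$ are nonempty, convex and compact.

**Assumption 2.** For $i\in\mathcal I_h$, the cost $f_i$ belongs to $C^1(\mathbb R^n)$ and is convex in $x^h$.

**Assumption 3.** On $\mathbb R^n$, the mapping $M$ is $\mu$-strongly monotone and $L_0$-Lipschitz.

The Nash equilibrium $x^*\in\Omega$ is then unique. It is characterized by $M(x^*)^T(x-x^*)\ge0$ for all $x\in\Omega$ [16].

### B. Distributed setting

All agents communicate over a global graph with weight matrix $W$. The agents of cluster $h$ also share a local graph with weight matrix $V^h$.

**Assumption 4.** The graphs are undirected and connected. The weight matrices are symmetric and doubly stochastic, with positive diagonals.

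Symmetry of the weights is not listed among the assumptions of [1]. We use it for the upper bounds, and all our examples satisfy it. Let $\sigma\in(0,1)$ bound the norms of $W-\mathbf 1\mathbf 1^T/N$ and of all $V^h-\mathbf 1\mathbf 1^T/N_h$.

Agent $i$ holds an estimate $x_i\in\mathbb R^n$ with blocks $x_i^{(h)}$. We call the block of its cluster its *own* block and the others its *rival* blocks. The matrix $\mathbf Q$ extracts all own blocks from the stacked vector $\mathbf x$, and $\mathbf\Omega$ is the set of stacked vectors whose own blocks are feasible. We put $\mathbf x^*=\mathbf 1\otimes x^*$ and define $\bar x\in\mathbb R^n$ by
$$\bar x^h=\frac1{N_h}\sum_{i\in\mathcal I_h}x_i^{(h)}.$$

Choose $R\ge1$ such that $X=\{x:\|x^h\|\le R\ \forall h\}$ contains $\Omega$ and the initial estimates. Let $L_1$ bound all $\|\nabla f_i\|$ on $3X$. Such numbers exist by Assumptions 1 and 2. The *parameters* of the problem are $N,\mu,L_0,L_1,R$ and $\sigma$. We call the game *$\nu$-regular* if, for some $B$,
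$$\|g_i(x)-g_i(x')\|\le B\|x-x'\|^\nu\qquad\forall x,x'\in2X,\ i\in\mathcal I.\tag{1}$$

**Lemma 1.** *Under Assumptions 1–3, the game is $\frac12$-regular. If $H=1$, or if $N_h=1$ for all $h$, it is $1$-regular. In both statements, $B$ depends only on the parameters.*

The proof is in Appendix A.

## IV. Algorithm

Let $\mathbf W$ and $\mathbf V$ apply the global and local weights to stacked vectors, and let $\mathbf G(\mathbf x)$ stack the gradients $g_i(x_i)$. With step sizes $\alpha_k\ge0$ and $\mathbf y(0)=\mathbf G(\mathbf x(0))$, the algorithm of [1] reads
$$\begin{aligned}\mathbf x(k+1)&=\mathrm{proj}_{\mathbf\Omega}\big[\mathbf W\mathbf x(k)-\alpha_k\mathbf Q^T\mathbf y(k)\big],\\ \mathbf y(k+1)&=\mathbf V\mathbf y(k)+\mathbf G(\mathbf x(k+1))-\mathbf G(\mathbf x(k)).\end{aligned}\tag{2}$$
Its error is $\varepsilon(k)=\|\mathbf x(k)-\mathbf x^*\|$. All estimates stay in $X$, and double stochasticity gives
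$$\sum_{i\in\mathcal I_h}y_i(k)=\sum_{i\in\mathcal I_h}g_i(x_i(k)).\tag{3}$$
Let $t(k)$ be the distance from $\mathbf y(k)$ to the stacked vector of its cluster averages. In a $\nu$-regular game,
$$t(k+1)\le\sigma t(k)+C\|\mathbf x(k+1)-\mathbf x(k)\|^\nu,\tag{4}$$
and in particular $t(k)\le C$.

We also consider a much larger family of algorithms. A *register* consists of one vector in $\mathbb R^n$ per agent.

**Definition 1.** An *oblivious method* is an infinite list of instructions that create new registers from existing ones, starting from the zero register. An instruction does one of the following:

- it forms a linear combination with given scalar coefficients, or applies $\mathbf Q^T\mathbf Q$, which deletes the rival blocks;
- it applies the gradient map $\mathbf Q^T\mathbf G$;
- it applies $\mathrm{proj}_{\mathbf\Omega}$;
- it performs a *round*, in which each of finitely many registers is mixed once with the global or the local weights.

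The list contains infinitely many rounds. It may depend on the parameters, but not otherwise on the game, its dimension or the weights. The *time* of an instruction, and of its results, is the number of rounds up to and including it. For each $k$, one register of time at most $k$ is declared the output. The *iterates of time $k$* are this output, the arguments of the gradient instructions of time $k$, and the results of the projections of time $k$.

The definition covers (2) with zero initialization and prescribed step sizes, together with its relaxed, momentum, extragradient and multi-consensus variants.

## V. Proving convergence

For $\nu\in[\frac12,1)$ we write
$$p=\frac{\nu}{1-\nu}.$$
By Lemma 1, the choice $\nu=\frac12$, $p=1$ is always available. The main tool is the following Lyapunov inequality.

**Proposition 1.** *Let Assumptions 1–4 hold and let the game be $\nu$-regular with $\nu\in[\frac12,1]$. Along (2), there are quantities $E_k(\alpha)\ge c\,\varepsilon(k)^2$, defined for $k\ge1$ and $\alpha\in(0,1]$, with $E_1(\alpha)\le C/\alpha$ and $E_k(\alpha')\le(\alpha/\alpha')E_k(\alpha)$ for $\alpha'\le\alpha$. If $\nu<1$ and $\alpha_k\in(0,1]$, then*
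$$(1+c\alpha_k)E_{k+1}(\alpha_k)\le E_k(\alpha_k)+C\alpha_k^{1+2p}.\tag{5}$$
*If $\nu=1$ and $\alpha_k\in(0,c]$, then (5) holds without its last term.*

The proof is in Appendix B.

**Theorem 1.** *Let Assumptions 1–4 hold and let the game be $\nu$-regular. For $\nu\in[\frac12,1)$, algorithm (2) has the following properties.*

*a) If $\alpha_k=\alpha\in(0,1]$, then $\limsup_k\varepsilon(k)\le C\alpha^p$.*

*b) If $\alpha_k=k_0/(k+k_0)$ with a suitable constant $k_0$, then $\varepsilon(k)\le Ck^{-p}$.*

*c) If $\alpha_k=\mu/L_0^2$ when $k$ is a perfect square and $\alpha_k=0$ otherwise, then $\varepsilon(k)\le Ce^{-c\sqrt k}$.*

*For $\nu=1$, the algorithm converges linearly for every constant step size in $(0,c]$.*

*Proof.* Part a) and the case $\nu=1$ follow by iterating (5).

For b), note that $\alpha_k/\alpha_{k+1}=1+\alpha_k/k_0$. The numbers $U_k=E_k(\alpha_k)/\alpha_k^{2p}$ therefore satisfy
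$$U_{k+1}\le\frac{(1+\alpha_k/k_0)^{1+2p}}{1+c\alpha_k}\,(U_k+C\alpha_k).$$
For a sufficiently large constant $k_0\ge1$, the fraction is at most $1/(1+c\alpha_k/2)$. Induction gives $U_k\le\max\{U_1,2C/c\}$, and $U_1$ is bounded by a constant because $\alpha_1\ge\frac12$.

Part c) is proved in Appendix C. ∎

## VI. Proving lower bounds

All examples have six agents $(h,i)$, where $h\in\{1,2\}$ is the cluster and $i\in\{-1,0,1\}$. The graphs are complete, with weights
$$V^1=V^2=V_\lambda=\lambda I_3+\frac{1-\lambda}3\mathbf 1\mathbf 1^T,\qquad W=\frac12\mathbf 1_2\mathbf 1_2^T\otimes V_\lambda.\tag{6}$$
For $-\frac12<\lambda<1$, Assumption 4 holds, and any $\sigma\ge|\lambda|$ in $(0,1)$ is admissible. The vector $(-1,0,1)^T$ is an eigenvector of $V_\lambda$ with eigenvalue $\lambda$. We fix the numbers $\theta_{\pm1}=\frac14$ and $\theta_0=-\frac12$, whose sum is zero.

### A. Projected gradient-tracking with arbitrary step sizes

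Let $\nu\in(\frac12,1)$ and
$$\psi(u,z)=|z|^{2\nu}\arctan\frac{u}{|z|^\nu},\qquad\psi(u,0)=0.$$
In the game $\Gamma_\nu$, each cluster chooses a pair $(u,s)\in[-1,1]\times[0,1]$. Writing $z$ for the $u$-coordinate of the other cluster, agent $(h,i)$ has the cost
$$f_{(h,i)}=\tfrac12(u^2+s^2)+iu+\theta_i\big[\operatorname{sgn}(z)\psi(u,z)-\psi(s,z)\big].\tag{7}$$
All terms but the first cancel in the cluster average. Thus $M(x)=x$ and $x^*=0$. We use (6) with $\lambda=-\frac15$. Every agent starts with the estimate $(u,s)=(0,1)$ for both clusters.

The cancellation fails when the agents disagree about $z$. A disagreement of size $r$ produces gradients of size $r^\nu$. These sustain an oscillation in $u$ and push $s$ away from zero, as the next proposition shows.

**Proposition 2.** *The game $\Gamma_\nu$ is $\nu$-regular and satisfies Assumptions 1–4 with*
$$N=6,\quad\mu=L_0=1,\quad L_1=40,\quad R=2,\quad\sigma=\tfrac15.\tag{8}$$
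*Let $\alpha_k\ge0$ be arbitrary and $\beta_k=\min\{\alpha_k,1\}$. There are numbers $r_k\in[0,1]$ with*
$$r_{k+1}\ge\frac{r_k}{10},\qquad r_{k+2}\ge\frac{\beta_k}{10}\max\Big\{5^{-k},\frac{r_k^\nu}4\Big\},\tag{9}$$
*such that $\varepsilon(k)\ge\tau_k/3$, where*
$$\tau_0=1,\qquad\tau_{k+1}=e^{-4\beta_k}\tau_k+\frac{\beta_kr_k^\nu}{10}.\tag{10}$$

The proof is in Appendix D.

**Theorem 2.** *Run (2) on $\Gamma_\nu$ with the weights and initial estimates above. The following bounds hold for every $K\ge1$.*

*a) If $\alpha_k=\alpha>0$, then $\varepsilon(K)\ge\frac1{240}\big(\min\{\alpha,1\}/40\big)^p$.*

*b) If $\alpha_k\ge0$ is nonincreasing, then $\varepsilon(K)\ge10^{-5}(40K)^{-p}$.*

*c) For arbitrary $\alpha_k\ge0$, we have $\varepsilon(K)\ge\frac13e^{-31p\sqrt K}$.*

*Proof.* We first show, for $\beta\in(0,1]$, that
$$\beta_k\ge\beta\ \ \forall k<J\quad\Longrightarrow\quad\tau_J\ge\tau_*:=\tfrac1{80}(\beta/40)^p.\tag{11}$$
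Since $\tau_*\le1/3200<e^{-8}$, we always have $\tau_0,\tau_1,\tau_2\ge\tau_*$. Let $J>2$ and $r_*=(\beta/40)^{1/(1-\nu)}$. Then $r_*\le\beta/100$, $r_*=\beta r_*^\nu/40$ and $r_*^\nu=80\tau_*$. By (9), $r_2,r_3\ge r_*$, and inductively $r_k\ge r_*$ for $2\le k<J$. For these $k$, the bound $\tau_k\ge\tau_*$ implies
$$\tau_{k+1}\ge(1-4\beta_k)\tau_*+8\beta_k\tau_*\ge\tau_*.$$
This proves (11), and hence a).

Call $k<K$ *active* if $\beta_k\ge1/K$. The $\beta_k$ with inactive $k<K$ sum to at most $1$. In b), the active indices form an initial segment. By (10) and (11), $\tau_K\ge e^{-4}(40K)^{-p}/80$, which proves b).

For c), let $m=\lceil\sqrt K\rceil\le2\sqrt K$. If at most $m+1$ indices are active, then $\tau_K\ge e^{-4(m+2)}\ge e^{-16\sqrt K}$. Otherwise, let $k_1$ be the first active index and let $\mathcal K$ consist of the last $m$ active indices. All of them are at least $k_1+2$.

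Put $\zeta_k=-\ln r_k\ge0$ for $k\ge k_1+2$. By (9),
$$\zeta_{k_1+2}\le K\ln5+\ln(10K)\le4K,\qquad\zeta_{k_1+3}\le7K.$$
Also by (9), $\zeta_{k+2}-\zeta_k\le5$ always holds, and for $k\in\mathcal K$,
$$\zeta_{k+2}-\zeta_k\le\ln(40K)-(1-\nu)\zeta_k\le4\sqrt K-(1-\nu)\zeta_k.$$
Summing over $k_1+2\le k<K$ gives
$$-11K\le5K+4m\sqrt K-(1-\nu)\sum_{k\in\mathcal K}\zeta_k.$$
Hence some $j\in\mathcal K$ has $(1-\nu)\zeta_j\le20\sqrt K$, that is, $r_j^\nu\ge e^{-20p\sqrt K}$. The $\beta_k$ with $j<k<K$ sum to at most $m$. Therefore
$$\tau_K\ge\frac{r_j^\nu}{10K}e^{-4m}\ge e^{-(20p+11)\sqrt K}\ge e^{-31p\sqrt K}.\qquad∎$$

The parameters (8) do not depend on $\nu$. We can thus let $\nu\downarrow\frac12$ in Theorem 2 and compare with Theorem 1 at $\nu=\frac12$.

**Corollary.** *Consider the worst case over all problems that satisfy Assumptions 1–4 with the parameters (8). The limiting error of (2) with a constant step size $\alpha\in(0,1]$ is $\Theta(\alpha)$. The error after $k$ iterations is $\Theta(1/k)$ for the best nonincreasing step sizes and $e^{-\Theta(\sqrt k)}$ for the best nonnegative step sizes.*

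**Remark 1.** Theorem 2a) contradicts [1, Theorem 1] as stated. The proof there uses a Lipschitz constant of the local costs as one of their gradients. It also takes Lipschitz continuity of the extended mapping from [3], where each player is a single agent. Both properties fail in $\Gamma_\nu$, whose local gradients have Hölder order exactly $\nu$. Theorem 1 confirms linear convergence for symmetric weights, Lipschitz local gradients and small step sizes. By Lemma 1, the failure requires both cooperation and competition.

### B. Oblivious methods

Fix $\kappa\ge4$ and $\sigma\in[\frac12,1)$. Let $\mathcal C$ be the class of problems, of any dimension, with two clusters of three agents that satisfy Assumptions 1–4 with this $\sigma$ and
$$L_0=2,\qquad\mu=2/\kappa,\qquad L_1=10,\qquad R=1.$$
For an oblivious method, let $\mathcal E(k)$ be the supremum of $\|\mathbf x-\mathbf x^*\|$ over all problems in $\mathcal C$ and all iterates $\mathbf x$ of time $k$. Put
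$$q=1-2/\kappa,\qquad\omega=\operatorname{arcosh}(2/\sigma-1).$$

The next proposition turns a convergence guarantee into a sequence of hard games. In the $j$-th game, the error at time $K_j$ is at least $\delta_j/2$.

**Proposition 3.** *Suppose that an oblivious method has $\mathcal E(k)\le e^{-A\sqrt k}$ for some $A>0$ and all large $k$. Then there are an integer $K_0\ge1$ and numbers $\delta_j>0$ such that, with $K_j=4^jK_0$,*
$$\delta_j\le2e^{-A\sqrt{K_j}},\qquad\delta_{j+1}=\frac{q^{m_j}\delta_j}4,\qquad m_j=1+\left\lceil\frac{3\big(\omega K_{j+1}+\ln(16/\delta_j)\big)}{A\sqrt{K_j}}\right\rceil.\tag{12}$$

The proof is in Appendix E. Unlike the example $\Gamma_\nu$, it uses only positive semidefinite weights and $C^\infty$ costs.

**Theorem 3.** *Let $A^*$ be the supremum of all $A$ for which some oblivious method has $\mathcal E(k)\le e^{-A\sqrt k}$ for all large $k$. Then*
$$\frac16\cdot\frac{(1-\sigma)^{1/4}}{\sqrt\kappa}\le A^*\le11\cdot\frac{(1-\sigma)^{1/4}}{\sqrt\kappa}.$$

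*Proof.* Let $A>0$ be attainable, and put $Z_j=\ln(1/\delta_j)/\sqrt{K_j}$. The first relation in (12) gives $\liminf_jZ_j\ge A$. The other two give, as $j\to\infty$,
$$2Z_{j+1}\le(1+o(1))Z_j+\frac{12\,\omega\ln(1/q)}A+o(1).$$
Hence $\limsup_jZ_j\le12\,\omega\ln(1/q)/A$, and so $A^2\le12\,\omega\ln(1/q)$.

We have $\ln(1/q)\le3/\kappa$ because $\kappa\ge4$. From $\cosh\omega\ge1+\omega^2/2$ and $\sigma\ge\frac12$, we get $\omega\le3\sqrt{1-\sigma}$. Thus $A^2\le108\sqrt{1-\sigma}/\kappa$, which proves the right inequality. Appendix F gives a method that attains the left one. ∎

**Remark 2.** In terms of accuracy $\epsilon$, the best guarantee valid as $\epsilon\to0$ is of order $\kappa(1-\sigma)^{-1/2}\ln^2(1/\epsilon)$ rounds. Some restriction on the method is necessary here. If $W$ is known exactly, a polynomial in $W$ of degree less than $N$ averages exactly, and the method of Appendix F converges linearly with this polynomial.

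## VII. Conclusion

A strongly monotone Lipschitz game mapping does not by itself give linear convergence of gradient-tracking in multi-cluster games. For symmetric weights, we found the sharp worst-case orders under constant, nonincreasing and arbitrary nonnegative step sizes. Pausing the gradient step for increasingly long periods improves the error from $1/k$ to $e^{-c\sqrt k}$, and no oblivious method improves the order $\sqrt k$ of the exponent. Theorem 3 counts query points and projected points in the error. Whether it remains true when only the outputs are counted is left open.

## Appendix

### A. Proof of Lemma 1

Let $i\in\mathcal I_h$ and fix the rival actions. The first-order Taylor remainders of the costs in cluster $h$, as functions of $x^h$, are nonnegative by convexity. Their sum is the remainder of $N_hF^h$. For an increment $v$, each of them therefore lies in $[0,\frac12N_hL_0\|v\|^2]$.

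A convex function with this remainder bound has an $N_hL_0$-Lipschitz gradient [14, Theorem 2.1.5]. So $g_i$ is $N_hL_0$-Lipschitz in $x^h$, which settles the case $H=1$. If $N_h=1$, then $g_i=M^h$ is Lipschitz.

For the general case we use an interpolation argument familiar from parabolic equations [17]. Let $(u,z),(u',z')\in2X$ have own actions $u,u'$ and distance $d>0$. Then $d\le d_0:=4R\sqrt N$. The function $\varphi=f_i(\cdot,z)-f_i(\cdot,z')$ satisfies $|\varphi|\le L_1d$ on the unit ball around $u$. By the remainder bound, for $0<r\le1$,
$$r\|\nabla\varphi(u)\|\le2L_1d+\tfrac12N_hL_0r^2.$$
The choice $r=\sqrt{d/d_0}$ gives $\|g_i(u,z)-g_i(u,z')\|\le C\sqrt d$. Replacing $u$ by $u'$ adds at most $N_hL_0d\le C\sqrt d$. ∎

### B. Proof of Proposition 1

**Part 1 – Preliminaries.** We use the inner product
$$\langle\mathbf u,\mathbf v\rangle=\sum_h\frac1{N_h}\sum_{i\in\mathcal I}(u_i^{(h)})^Tv_i^{(h)}.$$
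Its norm $|\cdot|$ is equivalent to $\|\cdot\|$. The matrix $\mathbf W$ remains self-adjoint, and the projection onto the product set $\mathbf\Omega$ is unchanged.

For $z\in\mathbb R^n$, let $\mathbf m(z)$ have own blocks $M^h(z)$ and zero rival blocks. Then $\langle\mathbf m(z),\mathbf x\rangle=M(z)^T\bar x$. Define
$$e=|\mathbf x-\mathbf x^*|,\qquad\Phi=\tfrac12\langle\mathbf x,(I-\mathbf W)\mathbf x\rangle,\qquad\ell=M(x^*)^T(\bar x-x^*).$$
We have $\ell\ge0$ on $\mathbf\Omega$. Moreover, $\Phi\ge c\max_{i,j}\|x_i-x_j\|^2$, so that
$$|\mathbf x-\mathbf 1\otimes\bar x|^2\le C\Phi.\tag{13}$$

Fix $k\ge1$ and write $\alpha=\alpha_k$. Plain symbols refer to time $k$, and the subscript $+$ to time $k+1$. Put
$$\Delta=\mathbf x_+-\mathbf x,\qquad D=|\Delta|^2+\Phi_+,\qquad\xi=\mathbf Q^T\mathbf y-\mathbf m(x^*).$$
The estimates stay in $X$, so $D\le CD^\nu$. By (13), $\|x_i-\bar x_+\|^2\le CD$. With (1) and (3), this gives
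$$\xi=\mathbf m(\bar x_+)-\mathbf m(x^*)+\mathbf w,\qquad|\mathbf w|^2\le C(t^2+D^\nu).\tag{14}$$
In particular, $|\xi|^2\le C(e_+^2+t^2+D^\nu)$.

**Part 2 – Three test points.** For all $\mathbf z\in\mathbf\Omega$, the projection in (2) satisfies
$$\langle\mathbf x_+-\mathbf W\mathbf x+\alpha\mathbf m(x^*)+\alpha\xi,\ \mathbf x_+-\mathbf z\rangle\le0.$$

First take $\mathbf z=\mathbf x$. We have $\mathbf x_+-\mathbf W\mathbf x=\Delta+(I-\mathbf W)\mathbf x$ and $\langle(I-\mathbf W)\mathbf x,\Delta\rangle\ge\Phi_+-\Phi-\frac{1+\sigma}2|\Delta|^2$. Hence
$$\Phi_+-\Phi+\alpha(\ell_+-\ell)+\tfrac{1-\sigma}2|\Delta|^2\le\alpha|\xi||\Delta|.$$

Next take $\mathbf z=\mathbf 1\otimes\bar x_+$, for which the term with $\mathbf m(x^*)$ vanishes. From $\mathbf x_+-\mathbf W\mathbf x=(I-\mathbf W)\mathbf x_++\mathbf W\Delta$ and (13), we get $2\Phi_+\le(|\Delta|+\alpha|\xi|)\sqrt{C\Phi_+}$. Thus $D\le C(|\Delta|^2+\alpha^2|\xi|^2)$. By Young's inequality, the two tests together give
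$$\Phi_+-\Phi+\alpha(\ell_+-\ell)+c_1D\le C_1\alpha^2(e_+^2+t^2+D^\nu).\tag{15}$$

Finally take $\mathbf z=\mathbf x^*$. Here $\langle\mathbf x_+-\mathbf W\mathbf x,\mathbf x_+-\mathbf x^*\rangle\ge\frac12(e_+^2-e^2)$. Strong monotonicity, (13) and (14) give
$$\langle\xi,\mathbf x_+-\mathbf x^*\rangle\ge\mu\|\bar x_+-x^*\|^2-|\mathbf w|e_+\ge ce_+^2-C(t^2+D^\nu).$$
Therefore
$$e_+^2-e^2+2\alpha\ell_++c_2\alpha e_+^2\le C_2\alpha(t^2+D^\nu).\tag{16}$$

**Part 3 – Lyapunov function.** By (4), $t_+^2\le\sigma t^2+CD^\nu$. With $c_3=(1-\sigma)/(1+\sigma)$, this becomes
$$t_+^2-t^2+c_3(t^2+t_+^2)\le CD^\nu.\tag{17}$$
Let $c_4=c_2/(2C_1)$ and $C_4=(C_2+c_4C_1)/c_3$, and set
$$E_k(\alpha)=e^2+c_4(\Phi/\alpha+\ell)+C_4\alpha t^2.$$
The three elementary properties of $E_k$ follow from this formula. Adding (16), $c_4/\alpha$ times (15), and $C_4\alpha$ times (17) yields
$$E_{k+1}(\alpha)-E_k(\alpha)+c\alpha(e_+^2+\ell_++t_+^2)+cD/\alpha\le C\alpha D^\nu.$$
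Since $\alpha\le1$ and $\Phi_+\le D$, we obtain, with a smaller $c$,
$$(1+c\alpha)E_{k+1}(\alpha)\le E_k(\alpha)+C\alpha D^\nu-cD/\alpha.$$
For $\nu<1$, write $\alpha D^\nu=(D/\alpha)^\nu\alpha^{1+\nu}$. Young's inequality bounds the last two terms together by $C\alpha^{(1+\nu)/(1-\nu)}=C\alpha^{1+2p}$. For $\nu=1$, their sum is nonpositive when $\alpha^2\le c/C$. ∎

### C. Proof of Theorem 1c)

Fix $h$ and let $d_i(k)$ be the distance from $x_i^{(h)}(k)$ to $\Omega^h$. Convexity gives $d(k+1)\le Wd(k)$ entrywise. For $k\ge1$, the vector $d(k)$ has a zero entry, so its squared distance from consensus is at least $\|d(k)\|^2/N$. Hence
$$\|d(k+1)\|^2\le\Big(1-\frac{1-\sigma^2}N\Big)\|d(k)\|^2.$$
It follows that $\|\mathbf x(k+1)-\mathbf W\mathbf x(k)\|\le C\rho^k$ whenever $\alpha_k=0$.

For $j\ge1$, let $z_j$ be the average of all $N$ estimates at time $(j-1)^2+1$. Since $2j-1\le(j-1)^2+2$, the preceding bound gives
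$$\|\mathbf x(k)-\mathbf 1\otimes z_j\|\le C\rho^{k-(j-1)^2},\qquad(j-1)^2<k\le j^2.$$
With (1), (3) and (4), we obtain $x_i(j^2)=z_j+O(\rho^j)$ and $y_i(j^2)=M^h(z_j)+O(\rho^j)$ for $i\in\mathcal I_h$.

Let $P(z)=\mathrm{proj}_\Omega[z-(\mu/L_0^2)M(z)]$. Assumption 3 gives
$$\|P(z)-x^*\|^2\le(1-\mu^2/L_0^2)\|z-x^*\|^2.$$
At time $j^2+1$, the own blocks equal those of $P(z_j)$ and the rival blocks equal those of $z_j$, up to $O(\rho^j)$. With $\pi_h=N_h/N$, this means
$$z_{j+1}^h=(1-\pi_h)z_j^h+\pi_hP^h(z_j)+O(\rho^j).$$
By convexity, the unperturbed update reduces $\sum_h\|(z-x^*)^h\|^2/\pi_h$ by at least $(\mu/L_0)^2\|z-x^*\|^2$, which is a fixed fraction of its value. Hence $\|z_j-x^*\|\le C\rho^j$ and $\varepsilon(j^2+1)\le C\rho^j$. Iterations with $\alpha_k=0$ do not increase $\varepsilon$, so the claim follows. ∎

### D. Proof of Proposition 2

**Part 1 – Assumptions.** Let $b=\partial_u\psi$. For $z\ne0$ and $\vartheta=u/|z|^\nu$,
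$$b(u,z)=\frac{|z|^\nu}{1+\vartheta^2},\qquad\partial_z\psi=\nu\operatorname{sgn}(z)|z|^{2\nu-1}\Big(2\arctan\vartheta-\frac{\vartheta}{1+\vartheta^2}\Big).$$
Thus $|\psi|\le\frac\pi2|z|^{2\nu}$, $0\le b\le|z|^\nu$ and $|\partial_z\psi|\le\pi|z|^{2\nu-1}$. As $2\nu>1$, both $\psi$ and $\operatorname{sgn}(z)\psi$ are $C^1$, with zero gradient at $z=0$. On $3X$, these bounds give $\|\nabla f_{(h,i)}\|\le6+1+6+6\pi<40$.

Moreover, $|\partial_ub|\le1$. Hence every local cost is $\frac12$-strongly convex in $(u,s)$, and
$$b(u,z)\ge|z|^\nu-|u|.\tag{18}$$
The function $(u,w)\mapsto w^3/(w^2+u^2)$ is Lipschitz, being homogeneous of degree one and smooth away from the origin. Substituting $w=|z|^\nu$ and $w=\operatorname{sgn}(z)|z|^\nu$ proves $\nu$-regularity.

**Part 2 – The coordinate $u$.** We claim that, at time $k$, agent $(h,i)$ has own $u$-estimate $(-1)^kia_k$, rival $u$-estimate $(-1)^kir_k$ and $u$-tracker $(-1)^ki\eta_k$, where $a_k,r_k\in[0,1]$ and $\eta_k\ge0$. This holds initially with $a_0=r_0=0$ and $\eta_0=1$.

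In such a state, the agent's $u$-gradient is $i+(-1)^ki\gamma_k$, where
$$\gamma_k=a_k+\tfrac14b(a_k,r_k)\ge\tfrac14r_k^\nu$$
by (18). Since $\lambda=-\frac15$, the update (2) preserves the claimed form, with
$$r_{k+1}=\frac{a_k+r_k}{10},\qquad a_{k+1}=\min\{1,r_{k+1}+\alpha_k\eta_k\},\qquad\eta_{k+1}=\frac{\eta_k}5+\gamma_{k+1}+\gamma_k.$$
Thus $\eta_k\ge\max\{5^{-k},r_k^\nu/4\}$ and $a_{k+1}\ge\beta_k\min\{1,\eta_k\}$. This proves (9).

**Part 3 – The coordinate $s$.** Let $S_k$ be the sum of the six estimates of the $s$-coordinate of cluster 1. These estimates lie in $[0,1]$. We show that
$$S_{k+1}\ge\min\Big\{1,\ e^{-4\beta_k}S_k+\frac{\beta_kr_k^\nu}{10}\Big\}.\tag{19}$$
This is clear if some new estimate equals $1$. Otherwise, the projection does not decrease any of them.

Agent $(1,0)$ evaluates its gradient at $z=0$, and the agents $(1,\pm1)$ evaluate theirs at $|z|=r_k$. By (3) and (18), their three $s$-trackers sum to at most $\frac54S_k-\frac12r_k^\nu$. In addition, the agents of cluster 2 hold exactly half of the total after mixing. Hence
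$$S_{k+1}\ge\big(1-\tfrac54\alpha_k\big)S_k+\tfrac12\alpha_kr_k^\nu,\qquad S_{k+1}\ge\tfrac12S_k.$$
For $\alpha_k\le\frac25$, the first inequality implies (19). For $\alpha_k>\frac25$, combine the two with weights $1/(5\alpha_k)$ and $1-1/(5\alpha_k)$. This gives $S_{k+1}\ge S_k/4+r_k^\nu/10$, and (19) follows from $e^{-8/5}<\frac14$.

Since $e^{-4\beta}+\beta/10\le1$ on $[0,1]$, we have $\tau_k\le1$. Induction with (19) gives $S_k\ge\tau_k$. Finally, $\varepsilon(k)\ge S_k/\sqrt6\ge\tau_k/3$. ∎

### E. Proof of Proposition 3

Write $\epsilon_j=e^{-A\sqrt{K_j}}$. Choose $K_0$ so large that the guarantee holds from time $K_0$ on and, for all $j\ge0$,
$$\kappa\epsilon_j<2^{-j-2},\qquad C_0\epsilon_j^{1/6}\le\tfrac12.\tag{20}$$
Here $C_0$ is an absolute constant fixed in Part 2. We use the weights (6) with $\lambda\in[0,\sigma]$.

**Part 1 – Chain games.** In a *chain game*, every agent has the cost
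$$\tfrac12\|u\|^2-u^TT(z),$$
where $u,z\in\mathbb R^d$ are the own and rival actions. The first component of $T$ is the constant $1/(2\kappa)$. For $l\ge2$, the component $T_l$ is a smooth $q$-Lipschitz function of $z_{l-1}$.

The coordinates are divided into consecutive groups $0,\dots,j$. The action set is the product of balls around zero, one per group, with radii $2^{-1},\dots,2^{-j-1}$. We require that it contains the fixed point $u^*$ of $T$, so that $x^*=(u^*,u^*)$.

As $T$ is $q$-Lipschitz, $M$ is $(1-q)$-strongly monotone and $2$-Lipschitz. The full cost gradients have norm below $7$ on $3X$. Thus chain games belong to $\mathcal C$.

In every register of a chain game, all agents hold the same pair of own and rival blocks. Global mixing replaces both blocks by their mean, and local mixing leaves them unchanged. The run therefore does not depend on $\lambda$.

We construct chain games $\mathcal H_j$ with the following property, where $\delta_j>0$ is the last coordinate of $u^*$.

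> $(\mathrm P_j)$ In every iterate of time at most $K_j$, the last coordinates of the own and rival blocks are at most $\delta_j/2$.

Applied to the output of time $K_j$, this gives $\delta_j\le2\epsilon_j$, the first relation in (12).

For $\mathcal H_0$, take one group and $T_l=qz_{l-1}$ for $l\ge2$. Then $\|u^*\|\le\frac14$. Let $d$ exceed the number of gradient instructions of time at most $K_0$. Each of these makes at most one further coordinate nonzero, and no other instruction does so. Hence $(\mathrm P_0)$ holds.

**Part 2 – Two extensions.** Suppose that $\mathcal H_j$ has action dimension $d$ and satisfies $(\mathrm P_j)$. Write $\delta=\delta_j$, $\epsilon=\epsilon_j$, $m=m_j$ and $\Lambda=\epsilon^{-1/3}$. The definition of $m_j$ gives
$$\Lambda^{m-1}\ge16e^{\omega K_{j+1}}/\delta.\tag{21}$$
Choose a smooth $q$-Lipschitz function $\phi$ that vanishes on $(-\infty,\delta/2]$ and has $\phi(\delta)=q\delta/4$.

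Append a group of $m$ coordinates, with a ball of radius $2^{-j-2}$. Denote its own and rival variables by $v$ and $w$, and let $\Sigma w=(0,w_1,\dots,w_{m-1})^T$. The game $\mathcal H_{j+1}$ adds to every cost
$$\tfrac12\|v\|^2-v_1\phi(z_d)-q\,v^T\Sigma w.$$
The new coordinates of its fixed point are $q^l\delta/4$ for $1\le l\le m$. Their norm is at most $\kappa\delta/8\le\kappa\epsilon/4$, so they are feasible by (20). Thus $\mathcal H_{j+1}$ is a chain game, with $\delta_{j+1}=q^m\delta/4$.

To prove $(\mathrm P_{j+1})$, we use a second extension, the *test game*. Let $\Theta$ be a smooth radial cutoff, with a profile independent of the dimension, that equals $1$ on the unit ball and $0$ outside the ball of radius $2$. The test game has the same action sets as $\mathcal H_{j+1}$. It adds to the cost of agent $(h,i)$ in $\mathcal H_j$ the function
$$\tfrac12\|v\|^2-i\,v_1\phi(z_d)-4\theta_i\Lambda\,\Theta(v/\sqrt\epsilon)\,\Theta(w/\epsilon)\,v^T\Sigma w.$$

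The last term has the form $\Lambda\epsilon^{3/2}\Psi(v/\sqrt\epsilon,w/\epsilon)$, where the first two derivatives of $\Psi$ are bounded in operator norm by an absolute constant. Its full gradient and its Hessian in $v$ therefore have norm at most $C_0\Lambda\sqrt\epsilon=C_0\epsilon^{1/6}\le\frac12$. So the costs remain convex in the own action, and their gradients remain below $10$ on $3X$.

The last two terms cancel in the cluster average. Hence the test game belongs to $\mathcal C$, and the new coordinates of its equilibrium are zero.

**Part 3 – A common linear model.** In both extensions, the added terms do not involve the old own coordinates, and projections act group by group. The old coordinates thus evolve exactly as in $\mathcal H_j$. Each gradient instruction therefore comes with a number $\hat\phi=\phi(z_d)$ that is the same for both games, all agents and all $\lambda$. By $(\mathrm P_j)$, it is zero up to time $K_j$.

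Define a model $\mathcal R(\lambda,a)$ that executes the method on pairs $(v,w)\in\mathbb R^m\times\mathbb R^m$. Linear combinations keep their meaning. With $e_1$ the first unit vector, the other instructions act as follows.

| Instruction | Result |
|---|---|
| deletion of rival blocks | $(v,0)$ |
| gradient | $(v-a\Sigma w-\hat\phi e_1,\ 0)$ |
| projection | $(v,w)$ |
| global mixing | $\frac\lambda2(v+w,\ v+w)$ |
| local mixing | $\lambda(v,w)$ |

By induction over the instructions, each entry $v_l$ or $w_l$ of a register of time $k$ has the form
$$a^{l-1}P(\lambda),\tag{22}$$
where $P$ is a polynomial of degree at most $k$ that does not depend on $a$. Moreover, $P=0$ if $k\le K_j$.

We claim that, in the new coordinates,

- every agent of $\mathcal H_{j+1}$ holds the pair given by $\mathcal R(1,q)$;
- agent $(h,i)$ of the test game holds $i$ times the pair given by $\mathcal R(\lambda,\Lambda)$.

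Up to time $K_j$, all these pairs vanish. Afterwards we argue by induction, and the linear instructions follow from (6). For the nonlinear ones, note that both games lie in $\mathcal C$, so every later iterate is within $\epsilon$ of the equilibrium.

The result of a projection thus has $\|v\|\le\kappa\epsilon/4+\epsilon<2^{-j-2}$. It lies in the interior of the ball, so the projection has not changed this group. At a gradient instruction of the test game, we have $\|v\|,\|w\|\le\epsilon$. There both cutoffs equal $1$ and have zero derivative. The agents $i=\pm1$ have $4\theta_i=1$ and compute $i$ times the model gradient. The agent $i=0$ holds zero and computes zero. In $\mathcal H_{j+1}$, the gradient agrees with the model by definition. This proves the claim.

**Part 4 – Extrapolation.** Take an iterate of time $k\le K_{j+1}$, and let $P$ be the polynomial in (22) for $v_m$ or $w_m$. If $k\le K_j$, then $P=0$. Otherwise, the guarantee for the test game gives
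$$\Lambda^{m-1}|P(\lambda)|\le\epsilon\le1\qquad\forall\lambda\in[0,\sigma].$$
A real polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $\cosh(k\operatorname{arcosh}x)$ at every $x\ge1$ [18]. Mapping $[0,\sigma]$ onto $[-1,1]$ and using (21), we obtain
$$|P(1)|\le\Lambda^{1-m}e^{\omega K_{j+1}}\le\delta/16.$$
In $\mathcal H_{j+1}$, the corresponding entry equals $q^{m-1}P(1)$. Since $q\ge\frac12$, it is at most $q^m\delta/8=\delta_{j+1}/2$. This is $(\mathrm P_{j+1})$, and the induction is complete. ∎

### F. A method attaining Theorem 3

We adapt the extragradient method with accelerated consensus from [9]. Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$, and put
$$d_j=\left\lceil\frac{j/\kappa+3}{\sqrt{1-\sigma}}\right\rceil,\qquad\mathcal A_j=\frac{2\,\mathsf T_{d_j}(\mathbf W/\sigma)}{\mathsf T_{d_j}(1/\sigma)}\,\mathbf Q^T\mathbf Q.$$
Applying $\mathcal A_j$ takes $d_j$ rounds. Each cluster contains half of the agents, and $\operatorname{arcosh}(1/\sigma)\ge\sqrt{1-\sigma}$. Hence
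$$\|\mathcal A_j\mathbf x-\mathbf 1\otimes\bar x\|\le4e^{-j/\kappa-3}\|\mathbf Q\mathbf x\|.$$
For $\mathbf x\in\mathbf\Omega$, the right side is below $1$, so all estimates in $\mathcal A_j\mathbf x$ lie in $2X$. By Lemma 1, the own blocks of
$$\mathcal D_j(\mathbf x)=\mathbf Q^T\mathbf Q\,\mathcal A_j\mathbf Q^T\mathbf G(\mathcal A_j\mathbf x)$$
then equal $M^h(\bar x)+O(e^{-j/(2\kappa)})$.

Starting from $\mathbf x_0=\mathrm{proj}_{\mathbf\Omega}[0]$, pass $j$ computes
$$\mathbf z_j=\mathrm{proj}_{\mathbf\Omega}\big[\mathcal A_j\mathbf x_j-\tfrac14\mathcal D_j(\mathbf x_j)\big],\qquad\mathbf x_{j+1}=\mathrm{proj}_{\mathbf\Omega}\big[\mathcal A_j\mathbf x_j-\tfrac14\mathcal D_j(\mathbf z_j)\big].$$
The output is always the latest $\mathbf x_j$. This is an oblivious method, and pass $j$ takes $4d_j$ rounds.

Up to $O(e^{-j/(2\kappa)})$, the own blocks of $\mathbf z_j$ and $\mathbf x_{j+1}$ are those of
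$$z=\mathrm{proj}_\Omega[x-\tfrac14M(x)],\qquad x_+=\mathrm{proj}_\Omega[x-\tfrac14M(z)],\qquad x=\bar x_j.$$
Test the projection inequality of $z$ with $x_+$ and that of $x_+$ with $x^*$. Add them, and use $L_0=2$ and $M(z)^T(z-x^*)\ge\mu\|z-x^*\|^2$. This gives the usual extragradient estimate
$$\|x_+-x^*\|^2\le\|x-x^*\|^2-\tfrac34\|x-z\|^2-\tfrac1\kappa\|z-x^*\|^2\le\Big(1-\frac1{2\kappa}\Big)\|x-x^*\|^2.$$
Hence $\|\bar x_j-x^*\|\le Ce^{-j/(4\kappa)}$. Since $\|z-x^*\|\le\frac32\|x-x^*\|$, a bound of the same form holds for all iterates of pass $j$, uniformly over $\mathcal C$.

The first $j$ passes take $2j^2/(\kappa\sqrt{1-\sigma})+O(j)$ rounds. Therefore
$$\liminf_{k\to\infty}\frac{-\ln\mathcal E(k)}{\sqrt k}\ge\frac{(1-\sigma)^{1/4}}{4\sqrt{2\kappa}}>\frac{(1-\sigma)^{1/4}}{6\sqrt\kappa}.\qquad∎$$
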